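# A Trichotomy for Bregman Co-clustering and Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known approximation guarantees for Bregman co-clustering and tensor clustering depend on a curvature ratio of the data. This ratio is unbounded for the Kullback–Leibler (KL), logistic and Itakura–Saito divergences. We determine which separable Bregman divergences admit a guarantee on all data. The answer is given by an index $\tau_f$, defined from blocks with only two distinct values. Clustering each dimension separately loses a bounded factor if and only if $\tau_f$ is finite. For a bounded number of clusters there are exactly three cases: (i) $\tau_f=1$, and there is a polynomial time approximation scheme; (ii) $2\le\tau_f<\infty$, and a constant factor is achievable but every factor below $\tau_f$ is NP-hard; (iii) $\tau_f=\infty$, and every constant factor is NP-hard. The hardness results use a mild computability condition, which we verify for the standard divergences. The KL and logistic divergences have threshold exactly 2 on matrices, while Itakura–Saito co-clustering is hard within a polynomial factor. The main analytic step characterizes the convex functions whose entropy is subadditive up to a constant on product spaces.

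---

## 1 Introduction

Co-clustering partitions the rows and the columns of a matrix so that every resulting block is well represented by its mean. Tensor clustering does the same for an array of order $m$. The error is commonly measured by a Bregman divergence chosen to suit the data [4]: squared distance for real values, KL divergence for counts, logistic loss for proportions, and Itakura–Saito divergence for power spectra.

For squared distance it suffices to cluster the rows and the columns separately, at a loss of a factor 2 [3, 19]. Anagnostopoulos, Dasgupta and Kumar [3] asked whether this extends to Bregman divergences. Sra, Jegelka and Banerjee [21] obtained a factor $O(m\sigma_2/\sigma_1)$, assuming that the divergence lies between $\sigma_1(x-y)^2$ and $\sigma_2(x-y)^2$ on the data. For the KL divergence, a single zero entry can make this bound infinite.

Their work leaves two questions. For which divergences does dimension-wise clustering work on all data? Where it fails, can another efficient algorithm succeed? We answer both.

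### 1.1 Results.

Let $f$ be continuous on an interval $D$, with a continuous positive second derivative in the interior. Its Bregman divergence $B_f$ is applied entrywise. Consider a block in which a fraction $p$ of the entries equal $a$ and the others equal $b$. Its cost, divided by the number of entries equal to $a$, is

$$h_{a,b}(p)=\frac{pf(a)+(1-p)f(b)-f\big(pa+(1-p)b\big)}{p}.$$

We define the *index* of $f$ as

$$\tau_f=\limsup_{p\to0}\ \sup_{a\ne b\in D}\ \frac{h_{a,b}(p^2)}{h_{a,b}(p)}\ \in[1,\infty].$$

The ratio describes a corner that occupies a fraction $p$ of the rows and of the columns of a block. The corner has density $p$ in each row or column that meets it, but density $p^2$ in the block. Our first theorem shows that such corners are the only obstruction.

**Theorem 1.1** (Dimension-wise clustering)**.** *If $\tau_f<\infty$, there is a constant $C_f$ such that combining $\alpha$-approximate clusterings of the $m$ dimensions gives an $\alpha\,m\,C_f^{\lceil\log_2 m\rceil}$-approximate tensor clustering. This holds for all data and all numbers of clusters, and $C_f=1$ if $B_f$ is jointly convex. If $\tau_f=\infty$, combining optimal row and column clusterings has unbounded ratio, already with two clusters per dimension.*

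For hardness results, the numbers witnessing the index must be computable. Call $f$ *explicit* if for every $\rho<\tau_f$ there is an algorithm that, given a large integer $N$, finds in time $N^{O(1)}$ rationals $a\ne b$ in $D$ and $p\in[N^{-O(1)},1/N]$ with $h_{a,b}(p^2)\ge\rho\, h_{a,b}(p)$.

**Theorem 1.2** (Trichotomy)**.** *Consider tensors of a fixed order $m\ge2$, with prescribed numbers of clusters $k_1,\dots,k_m\le K$. Exactly one of the following cases occurs.*

1. *$\tau_f=1$. For every fixed $K$ there is a polynomial time approximation scheme (PTAS).*
2. *$2\le\tau_f<\infty$. For every fixed $K$ there is a polynomial time algorithm whose ratio depends only on $f$ and $m$. If $f$ is explicit, then for every $\rho<\tau_f$ there is a constant $K$ for which ratio $\rho$ is NP-hard.*
3. *$\tau_f=\infty$. If $f$ is explicit, every constant ratio is NP-hard, with $K$ an absolute constant.*

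**Implications.** Suppose that P $\ne$ NP and that $f$ is explicit. If any efficient algorithm achieves a constant ratio for each fixed $K$, then dimension-wise clustering does too. Section 6 gives the following classification for matrices with a bounded number of clusters.

| Divergence | $\tau_f$ | Approximability |
|---|---|---|
| Squared distance; $f=\lvert x\rvert^\beta$, $\beta>1$ | 1 | PTAS |
| KL (Poisson); logistic (Bernoulli) | 2 | $2+\varepsilon$ achievable, $2-\varepsilon$ NP-hard |
| Itakura–Saito; geometric; inverse Gaussian; $f=e^x$; $f=-x^\beta$, $0<\beta<1$ | $\infty$ | a polynomial factor is NP-hard |

Running times count arithmetic operations, comparisons, evaluations of $f$ and $f'$, and solutions of the monotone scalar equation in Lemma 4.2. We do not track bit precision, and the exponents depend on $f,m,K,\varepsilon$. The hard instances are unweighted rational matrices. In case 2, we do not determine the exact threshold for every $f$, or for $m\ge3$.

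### 1.2 Related work

#### 1.2.1 Clustering

Bregman clustering was introduced in [5]. Ackermann, Blömer and Sohler [2] gave a PTAS for fixed $K$ under curvature bounds. Estimating centers from small samples, as we do in Section 4, goes back to Inaba, Katoh and Imai [15]. Chaudhuri and McGregor [9] obtained an $O(\log n)$ ratio for KL clustering of arbitrary distributions. We borrow their idea of comparing the divergence with a symmetric one that obeys a relaxed triangle inequality. Hardness results for ordinary Bregman and KL clustering appear in [1, 10].

#### 1.2.2 Co-clustering and Tensor clustering.

The closest results are those of [21] and its extension [16]. To our knowledge their curvature-dependent bounds are the best published for general Bregman co-clustering. Our passage from matrices to tensors follows their halving argument. Bulteau et al. [6] proved NP-hardness with a constant number of clusters for a different objective, the maximum norm.

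Theorem 1.1 rests on an inequality for the entropy $Ef(Z)-f(EZ)$ on a product space. With constant 1, this is the classical tensorization property, which holds when $1/f''$ is concave [8, 17]. The jointly convex case of Theorem 1.1 is a direct application of it. Our contribution here is a necessary and sufficient condition for the inequality to hold with some constant. The connection between doubling of $f''$ and approximate symmetry of $B_f$, which underlies Lemma 2.2, is familiar from the Monge–Ampère literature [13].

## 2 Bregman Divergences of Finite Index

### 2.1 Setup.

Write $B=B_f$ and $d\nu=f''(t)\,dt$. Then $B(x,y)$ is the integral of $|x-t|\,d\nu$ between $x$ and $y$. This also defines $B(x,y)\in[0,\infty]$ when $y$ is an endpoint of $D$. All random variables below take finitely many values. With $H(Z)=Ef(Z)-f(EZ)$, we have [5]

$$E\,B(Z,c)=H(Z)+B(EZ,c).\tag{2.1}$$

For $a\neq b$ put $e_p=b+p(a-b)$ and

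$$g_{a,b}(p)=B(a,e_p),\qquad G_{a,b}(p)=p\,h_{a,b}(p),\qquad d(a,b)=G_{a,b}(1/2).$$

Thus $d$ is the symmetric Jensen difference of [7], with $d(a,a)=0$. We drop subscripts when the pair is clear.

These quantities and the index are unchanged by an affine change of variable. We may therefore normalize a pair to $b=0$, $a=1$. Then

$$g(p)=\int_p^1(1-t)\,d\nu,\qquad h(p)=\int_0^1\min\Big\{1-t,\frac{1-p}{p}\,t\Big\}d\nu=B(a,e_p)+\frac{1-p}{p}B(b,e_p).\tag{2.2}$$

So $g$ and $h$ are nonincreasing, and $g\le h\le g(0)=B(a,b)$. Also $d(a,b)$ grows when the interval between $a$ and $b$ is enlarged. Since $G$ is concave and nonnegative,

$$G(p)\le 2d(a,b),\qquad 2d(a,b)=B(a,e_{1/2})+B(b,e_{1/2})\le B(a,b).\tag{2.3}$$

The notation $\lesssim$ hides constants that depend only on $f$. Further dependence is shown by a subscript, as in $C_\varepsilon$. We write $\log$ for $\log_2$.

### 2.2 Analysis.

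We first extract from a finite index the regularity needed later.

**Lemma 2.1.** *Let $\tau_f<\infty$. There is $\kappa\ge1$ such that the following hold, uniformly in the pair $a,b$.*

*(a) Let $I,I'\subseteq D$ be closed intervals inside a common interval of length $\lambda\ell$. If $|I'|\ge\ell$ and $I$ is at distance at least $\ell$ from the ends of $D$, then $\nu(I)\le C_\lambda\nu(I')$.*

*(b) For $p\le1/2$, we have $g(p^2)\lesssim g(p)$ and $g(p)\lesssim\log^\kappa(1/p)\,g(1/2)\lesssim\log^\kappa(1/p)\,d(a,b)$.*

*(c) We have $d(a,b)\lesssim B(a,e_{1/2})$ and $d(a,b)\lesssim d(a,e_{1/2})$. For a constant $C_1$ and all $x,y,z\in D$,*
$$d(x,z)\le C_1\big(d(x,y)+d(y,z)\big).$$

*(d) For every $\varepsilon>0$ there are $\theta,p_1>0$ such that $h(p^{1+\theta})\le(1+\varepsilon)g(p)$ for $p\le p_1$.*

*Proof.* Choose $C_0\ge1$ and $p_0\le(8C_0)^{-2}$ so that $h(p^2)\le C_0h(p)$ for all pairs and all $p\le p_0$. Let $\varphi_p$ be the integrand of $h(p)$ in (2.2). For $t\le p^{3/2}$,

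$$\varphi_{p^2}(t)\ge\tfrac12\min\{1,t/p^2\}\ge4C_0t/p\ge4C_0\varphi_p(t).$$

Hence $h(p^2)\le C_0h(p)\le h(p^2)/4+C_0g(p^{3/2})$. With $q_0=p_0^{3/2}$, this gives

$$g(q^{4/3})\le2C_0\,g(q)\qquad(q\le q_0).\tag{2.4}$$

(a) By (2.4), $\nu[q_0^{4/3},q_0]\le4C_0\,\nu[q_0,1]$ for every normalized pair. So for some constant $c>0$, an interval of length $\ell$ controls an adjacent interval of length $c\ell$, provided $D$ continues for a distance $\ell$ on that side. Starting from $I'$, extend the current interval by $c\ell$ at a time, using its terminal piece of length $\ell$, until it covers $I$. There are at most $\lambda/c+2$ steps, and each multiplies the measure by at most $1+4C_0$.

(b) By (a), $\nu[q_0^2,3/4]\lesssim\nu[3/4,7/8]$, so

$$g(q_0^2)\lesssim g(3/4).\tag{2.5}$$

This proves $g(p^2)\lesssim g(p)$ for $q_0\le p\le1/2$. For $p\le q_0$, apply (2.4) three times. Iteration gives the logarithmic bound.

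(c) Summing (b) over dyadic intervals gives

$$\int_0^st\,d\nu\le\sum_{i\ge0}2^{1-i}s\,g(2^{-i-1}s)\lesssim s\log^\kappa(1/s)\,g(1/2)\qquad(s\le1/2).\tag{2.6}$$

Using also (2.5),

$$2d(a,b)=g(1/2)+\int_0^{1/2}t\,d\nu\lesssim g(1/2)\lesssim g(3/4)\le2d(a,e_{1/2}).$$

For the last claim, either the interval between $x$ and $y$ or that between $y$ and $z$ contains one of the two halves of the interval between $x$ and $z$.

(d) Put $L=\log(1/p)$, $s=p^{1+2\theta}$ and $F(\ell)=\nu[s,2^\ell s]$. Take $p$ small enough that $2\theta L\ge1$. For $1\le\ell\le L/2$, apply (b) to the pair $(4^\ell s,0)$ with parameter $2^{-\ell}$. This gives $F(\ell)\lesssim F(2\ell)-F(\ell)$, so $F(2\ell)\ge(1+c')F(\ell)$ for a constant $c'>0$. Since $F(L)\le2g(s)$,

$$g(s)-g(p)\le F(2\theta L)\le2(1+c')^{-\lfloor\log(1/(2\theta))\rfloor}g(s).$$

Fix $\theta$ so small that this implies $g(s)\le(1+\varepsilon/2)g(p)$. By (2.2) and (2.6),

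$$h(p^{1+\theta})\le g(s)+p^{-1-\theta}\int_0^st\,d\nu\le g(s)+O\big(p^\theta\log^\kappa(1/p)\big)g(p),$$

which proves (d) for small $p$. □

The next lemma shows that the index never lies strictly between 1 and 2.

**Lemma 2.2** (Gap)**.** *The following are equivalent: (i) $\tau_f<2$; (ii) $B\lesssim d$; (iii) $B(a,b)\lesssim B(b,a)$ for all $a,b$; (iv) $\tau_f=1$. When they hold, for every $\varepsilon>0$,*

$$B(x,z)\le(1+\varepsilon)B(y,z)+C_\varepsilon\,d(x,y).\tag{2.7}$$

*Proof.* Assume (i). By Lemma 2.1(d), there are a fixed small $p$ and $\lambda<1$ such that $g(p^2)-g(p)\le\lambda(1-p)g(p)$ for all pairs. Applying this to the pairs $(p^j,0)$, $j\ge1$, gives $\nu[p^{j+2},p^{j+1}]\le\lambda\,\nu[p^{j+1},p^j]$. Hence $\nu(0,p]\lesssim\nu[p^2,p]\lesssim g(p^2)$, and $g(0)\lesssim g(p^2)\lesssim d(a,b)$. This is (ii), which implies (iii) by (2.3).

Assume (iii). Since $B(0,x)+B(x,0)=x\,\nu(0,x]$, there is $c>0$ with $\int_0^xt\,d\nu\ge cx\,\nu(0,x]$ for $0<x<1$. Thus $\nu(0,x]$ is finite and $\nu(0,cx/2]\le(1-c/2)\,\nu(0,x]$. Iterating from $x=1/2$ gives $g(0)-g(p)\le\nu(0,p]=o(1)g(0)$, uniformly in the pair. As $g(p)\le h(p)\le h(p^2)\le g(0)$, we obtain (iv), and hence (i).

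For (2.7), use the identity

$$B(x,z)=B(y,z)+B(x,y)+(x-y)\big(f'(y)-f'(z)\big).$$

Here $B(x,y)\lesssim d(x,y)$, and the last term is positive only if $y$ lies between $x$ and $z$. Consider that case. If $|x-y|\le\delta|y-z|$, the last term is at most $\delta(B(y,z)+B(z,y))\lesssim\delta B(y,z)$. Otherwise $B(x,z)\lesssim d(x,z)\le C_\delta\,d(x,y)$, by repeated halving in Lemma 2.1(c). Take $\delta$ to be a small multiple of $\varepsilon$. □

When $\tau_f\ge2$, the divergence $d$ does not control $B$. The following estimate is our substitute.

**Lemma 2.3** (Moving a center)**.** *Let $\tau_f<\infty$ and $\varepsilon>0$. Let $Z$ have mean $\mu$, and let $c=y+p(\mu-y)$ with $y\in D$ and $0<p\le1/2$. Then*

$$B(\mu,c)\le\varepsilon H(Z)+C_\varepsilon\log^\kappa(1/p)\,E\,d(Z,y).$$

*Proof.* We may assume $y\neq\mu$ and normalize to $y=0$, $\mu=1$, $c=p$. By (2.1), $B(1,p)=E[B(Z,p)-B(Z,1)]$. Take $\theta,p_1$ from Lemma 2.1(d), and choose $A\ge1/\theta$ with $2^{-A}\le p_1$. We bound the difference at each value $z$.

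- If $z\le p$, it is nonpositive.
- If $p<z\le p^{-A}$, it is at most $g_{z,0}(p^{A+1})\le C_\varepsilon\log^\kappa(1/p)\,d(z,0)$.
- If $z>p^{-A}$, then $p/z\ge z^{-1-\theta}$. So $B(z,p)=g_{z,0}(p/z)\le(1+\varepsilon)g_{z,0}(1/z)=(1+\varepsilon)B(z,1)$.

Taking expectations proves the claim. □

## 3 Dimension-wise Clustering

### 3.1 Setup and Algorithm.

The input is a tensor $\boldsymbol A\in D^{n_1\times\dots\times n_m}$. Each index in each dimension has a positive weight, and the weight of an entry is the product of the weights of its indices. A clustering $\mathcal C=(\mathcal C_1,\dots,\mathcal C_m)$ partitions dimension $j$ into at most $k_j$ parts. Its cost $J(\mathcal C)$ is the weighted sum of the divergences from the entries to the weighted means of their blocks. Let $J_{\rm OPT}$ be the least cost.

By (2.1), means are the best representatives. Hence splitting a block, or deleting entries from it, never increases the cost.

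For a set $S$ of dimensions, let $J_S(\mathcal C)$ be the cost when the partitions outside $S$ are replaced by singletons. Minimizing $J_{\{j\}}$ is ordinary Bregman clustering of the slices along dimension $j$. The dimension-wise algorithm [3, 19, 21] solves these $m$ problems separately and returns the resulting partitions.

### 3.2 Analysis.

The main step concerns a single block.

**Lemma 3.1** (Approximate tensorization)**.** *Let $\tau_f<\infty$. Let $Z=Z(i,j)$, where $i$ and $j$ are independent, and put $u=E[Z\mid i]$ and $v=E[Z\mid j]$. For a constant $C_f\ge1$,*

$$H(Z)\le C_f\big(E\,B(Z,u)+E\,B(Z,v)\big).\tag{3.1}$$

*If $B$ is jointly convex, (3.1) holds with $C_f=1$, with no hypothesis on $\tau_f$.*

*Proof.* By (2.1), $H(Z)=EB(Z,u)+H(u)$. If $B$ is jointly convex, then $H(u)=E_i\,B(E_jZ,E_jv)\le EB(Z,v)$, which proves the last claim.

In general, let $\Sigma=EB(Z,u)+EB(Z,v)$. Translate so that $EZ=0$, and put $\gamma=E|Z|/2$. We may assume $\gamma>0$. The positive and negative parts of $Z$ both have mean $\gamma$, so $[-\gamma,\gamma]\subseteq D$.

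We claim that for every $\Lambda\ge256$ and all $z,u,v\in D$,

$$B(z,0)\lesssim B(z,u)+B(z,v)+C_\Lambda\,d(z,0)+\Lambda^{-1/2}B(u,0)\,\frac{|v|}{\gamma}.\tag{3.2}$$

By reflection, take $z>0$. Put $s=\min(u,v)$.

*Case 1: $z\le\Lambda\gamma$.* Lemma 2.1(a) gives $\nu[0,z/2]\le C_\Lambda\nu[z/2,3z/4]$. So $B(z,0)\le C'_\Lambda B(z,z/2)\le2C'_\Lambda d(z,0)$.

*Case 2: $z>\Lambda\gamma$ and $s\le z^{3/4}\gamma^{1/4}$.* Use the pair $(z,-\gamma)$. The point $0$ has parameter $p=\gamma/(z+\gamma)\le2^{-8}$. The point $z^{3/4}\gamma^{1/4}$ has parameter at most $2p^{1/4}\le p^{1/8}\le1/2$. Three applications of Lemma 2.1(b) give

$$B(z,0)=g(p)\lesssim g(p^{1/8})\le B(z,s).$$

*Case 3: $z>\Lambda\gamma$ and $s>z^{3/4}\gamma^{1/4}$.* Put $r=\min(s,z/2)$. Then

$$B(z,0)\le B(z,r)+z\,\nu[0,r],\qquad B(z,r)\le B(z,s)+2d(z,0).$$

Since $[0,2r]\subseteq D$, Lemma 2.1(a) gives $\nu[r/2,r]\lesssim\nu[r/4,r/2]$. With the convexity of $B(\cdot,0)$, this yields

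$$\nu[0,r]\lesssim\nu[0,r/2]\le 2B(r,0)/r\le 2B(u,0)/u.$$

In this case $v/\gamma>\Lambda^{3/4}$, and so

$$z<s^{4/3}\gamma^{-1/3}\le u\,(v/\gamma)^{1/3}\le\Lambda^{-1/2}uv/\gamma.$$

Multiplying the last two displays completes the proof of (3.2).

Now take expectations in (3.2). The variables $u$ and $v$ are independent, $EB(u,0)=H(u)\le H(Z)$, and $E|v|\le2\gamma$. For a large constant $\Lambda$, the last term therefore contributes at most $H(Z)/2$. Hence

$$H(Z)\lesssim\Sigma+E\,d(Z,0).\tag{3.3}$$

Let $Z'=Z(i',j')$ be an independent copy of $Z$. Apply Lemma 2.1(c) along the path

$$Z(i,j),\quad u(i),\quad Z(i,j'),\quad v(j'),\quad Z(i',j').$$

Together with (2.3), this gives $Ed(Z,Z')\lesssim\Sigma$. For every $y$, Lemmas 2.1(c) and 2.3 give

$$d(y,0)\lesssim B(0,y/2)\le\varepsilon H(Z)+C_\varepsilon Ed(Z,y).$$

Averaging over $y=Z'$ yields $Ed(Z,0)\lesssim\varepsilon H(Z)+C_\varepsilon\Sigma$. Substitute this into (3.3), with $\varepsilon$ a small constant. □

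**Remark 3.2.** Let $Z$ equal $a$ on a $p\times p$ corner and $b$ elsewhere. Then (3.1) reads $h(p^2)\le2C_fh(p)$. So (3.1) holds with some constant *if and only if* $\tau_f<\infty$. Moreover, every jointly convex divergence has $\tau_f\le2$.

*Proof.* (Theorem 1.1.) Let $\tau_f<\infty$. For disjoint sets $S,T$ of dimensions, apply Lemma 3.1 to each block of $J_{S\cup T}$. This gives $J_{S\cup T}\le C_f(J_S+J_T)$. Halving the set of dimensions recursively,

$$J(\mathcal C)\le C_f^{\lceil\log m\rceil}\sum_{j=1}^mJ_{\{j\}}(\mathcal C).$$

The minimum of each $J_{\{j\}}$ is at most $J_{\rm OPT}$, so the upper bound follows.

For the converse, fix $a\ne b$ and a rational $p\le1/4$. By (2.3), $pG(p)\le(1-p)^2d(a,b)$. So some $b'$ between $b$ and $a$ satisfies $(1-p)^2d(b,b')=pG(p)$. Consider the block matrix

$$\begin{pmatrix}a&b&b\\ b&b&b\\ b&b&b'\end{pmatrix},$$

whose three groups of rows, and of columns, have sizes proportional to $p,1-p,1-p$. We measure costs in these units and take $k_1=k_2=2$.

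Some optimal row clustering keeps identical rows together. Merging groups 1 and 2 costs $pG(p)$, merging 2 and 3 costs $2pG(p)$, and merging 1 and 3 costs more than $pG(p)$. Thus merging 1 and 2 is optimal for the rows, and likewise for the columns. The combined clustering costs $G(p^2)$.

Merging groups 2 and 3 in both dimensions costs $4(1-p)^2G_{b',b}(1/4)\le8pG(p)$. The ratio is therefore at least $h(p^2)/(8h(p))$, which is unbounded when $\tau_f=\infty$. □

## 4 Approximation Schemes

To use Theorem 1.1 we need a one-dimensional algorithm that is also free of curvature assumptions. Throughout this section $\tau_f<\infty$.

"Guessing" means trying all candidates and keeping the best result. A nonempty subset sum of $n$ positive weights lies between its largest term and $n$ times that term. It can therefore be guessed within any fixed factor greater than 1 from polynomially many candidates.

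### 4.1 Clustering.

We first show that sample means concentrate with respect to $d$.

**Lemma 4.1** (Averaging)**.** *Let $Z_e$ be finitely many random variables with weights $\omega_e\ge0$, and let $\delta>0$. There is $s\le2^{\lceil1/\delta\rceil}$ with the following property. If $Y_e,Y_e'$ are independent means of $s$ independent copies of $Z_e$, then $H(Y_e)\le H(Z_e)$ and*

$$\sum_e\omega_eE\,d(Y_e,Y'_e)\le\delta\sum_e\omega_eH(Z_e).$$

*Proof.* By the definition of $d$, we have $Ed(Y_e,Y'_e)=H(Y_e)-H((Y_e+Y'_e)/2)$. These differences telescope over $s=1,2,4,\dots$, so one of the first $\lceil1/\delta\rceil$ powers of two works. □

A sample mean can still be a poor center. For the KL divergence, it may vanish where the true mean does not. We correct this by moving to the middle of a small $d$-ball.

**Lemma 4.2** (Corrected center)**.** *Let $\varepsilon>0$, and let $\eta>0$ be sufficiently small in terms of $\varepsilon$. Let $Z,Y$ take values in a compact interval $U\subseteq D$, with common mean $\mu$ and $H(Y)\le H(Z)$. Let $y\in U$ and $t\ge\eta\,Ed(Z,y)$. Let $c$ be the midpoint of $[x_-,x_+]=\{x\in U:d(x,y)\le t\}$. Then*

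$$B(\mu,c)\le2\varepsilon H(Z)+C_\varepsilon\log^\kappa(1/\eta)\big(t+E\,d(Y,y)\big).$$

*Proof.* If $\mu\in[x_-,x_+]$, then $B(\mu,c)\le2d(x_-,x_+)\lesssim t$. This includes the case $t=0$.

Otherwise, say $\mu>x_+$. Then $d(x_+,y)=t>0$, and $c=x_-+p(\mu-x_-)$ with $0<p<1/2$. Also $d(z,x_-)\lesssim t+d(z,y)$ for all $z$. If $p\ge\eta^2$, the claim follows from Lemma 2.3 applied to $Y$ and the point $x_-$.

If $p<\eta^2$, apply that lemma to $Z$ instead:

$$B(\mu,c)\le\varepsilon H(Z)+C_\varepsilon\log^\kappa(1/p)\,t/\eta.$$

By Lemma 2.1(c) and convexity, $t\le d(x_-,x_+)\lesssim B(x_+,c)\le2pB(\mu,c)$. The last term of the display is thus at most $C'_\varepsilon\sqrt p\,\log^\kappa(1/p)B(\mu,c)$. For small $\eta$ this is at most $B(\mu,c)/2$, and the claim follows. □

**Theorem 4.3.** *If $\tau_f<\infty$ and $K$ is fixed, Bregman clustering into $K$ clusters has a PTAS. This holds in any dimension, with arbitrary positive weights on points and coordinates.*

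*Proof.* Let the points be $\boldsymbol x_i$, with weights $w_i$. Extend $B,d,H$ to vectors by summing with the coordinate weights $v_j$. Let $W_k$ be the weight of the $k$th optimal cluster, and let $\boldsymbol X_k$ be a point drawn from it by weight. Then $J_{\rm OPT}=\sum_kW_kH(\boldsymbol X_k)$.

Apply Lemma 4.1 with $\delta=\eta$ to obtain sample means $\boldsymbol Y_k,\boldsymbol Y'_k$. Passing through the cluster mean shows that $Ed(\boldsymbol X_k,\boldsymbol Y'_k)\lesssim H(\boldsymbol X_k)$. By Markov's inequality, some outcomes $\boldsymbol y_k$ of $\boldsymbol Y_k'$ satisfy

$$\sum_kW_kE\,d(\boldsymbol Y_k,\boldsymbol y_k)\le3\eta J_{\rm OPT},\qquad\sum_kW_kE\,d(\boldsymbol X_k,\boldsymbol y_k)\lesssim J_{\rm OPT}.\tag{4.1}$$

Each $\boldsymbol y_k$ is the mean of a bounded number of input points, so we can guess them all.

Let $\pi(i)$ minimize $d(\boldsymbol x_i,\boldsymbol y_l)$ over $l$. Let $P_{kl}$ be the weight of the points of optimal cluster $k$ with $\pi(i)=l$. Guess $\hat P_{kl}\in[P_{kl},2P_{kl}]$, and compute for each coordinate $j$

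$$T_{kj}=\frac{2C_1}{\sum_l\hat P_{kl}}\Big(\sum_iw_i\,d(x_{ij},y_{\pi(i)j})+\sum_l\hat P_{kl}\,d(y_{lj},y_{kj})\Big).$$

Lemma 2.1(c) gives $T_{kj}\ge Ed(X_{kj},y_{kj})$. If $i$ belongs to cluster $k$, then $d(\boldsymbol x_i,\boldsymbol y_{\pi(i)})\le d(\boldsymbol x_i,\boldsymbol y_k)$, and hence $d(\boldsymbol y_{\pi(i)},\boldsymbol y_k)\le2C_1d(\boldsymbol x_i,\boldsymbol y_k)$. So (4.1) implies

$$\sum_{k,j}W_kv_jT_{kj}\lesssim KJ_{\rm OPT}.$$

Construct $c_{kj}$ by Lemma 4.2, with $y=y_{kj}$, $t=\eta T_{kj}$, and $U$ the convex hull of the data in coordinate $j$. Assign each point to its best center $\boldsymbol c_k$. By (2.1), the cost is at most

$$J_{\rm OPT}+\sum_kW_kB(E\boldsymbol X_k,\boldsymbol c_k)\le\big(1+2\varepsilon+C_\varepsilon K\eta\log^\kappa(1/\eta)\big)J_{\rm OPT}.$$

For small enough $\eta$, this is at most $(1+3\varepsilon)J_{\rm OPT}$. □

Combining Theorems 1.1 and 4.3 gives the algorithm in case 2 of Theorem 1.2.

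**Corollary 4.4.** *If $\tau_f<\infty$, ratio $mC_f^{\lceil\log m\rceil}+\varepsilon$ is achievable in polynomial time for fixed $m,K,\varepsilon$. For jointly convex $B$, the ratio is $m+\varepsilon$.*

### 4.2 Tensor clustering.

For index one, the loss from combining the dimensions can be avoided.

**Theorem 4.5.** *If $\tau_f=1$, tensor clustering has a PTAS for fixed $m$ and $K$.*

*Proof.* For each dimension $j$ we build a polynomial-size list of partitions with the following property. In *any* clustering $\mathcal C$, the partition $\mathcal C_j$ can be replaced by a member of the list at a loss of a factor $1+O(\varepsilon)$. Replacing the partitions of an optimal clustering one at a time then shows that the best combination from the lists has ratio $(1+O(\varepsilon))^m$.

Flatten the tensor so that dimension $j$ indexes the rows, with weights $w_i$. The other partitions of $\mathcal C$ divide the columns into at most $K^{m-1}$ classes, with weights $V_l$. Let $u_{il}$ be the mean of row $i$ over class $l$. By (2.1), a row partition $R$ has total cost $J_0+J(\boldsymbol u;R)$. Here $J_0$ is the cost of representing the entries by the $u_{il}$. The term $J(\boldsymbol u;R)$ is the cost of clustering the vectors $\boldsymbol u_i$ by $R$, with coordinate weights $V_l$.

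Sample $s$ columns from each class by weight. Let $\hat u_{il}$ be the resulting sample means, and let $\hat u'_{il}$ come from an independent sample. By Jensen's inequality and Lemma 2.2,

$$d(u_{il},\hat u_{il})\le B(u_{il},\hat u_{il})\le E'B(\hat u'_{il},\hat u_{il})\lesssim E'd(\hat u'_{il},\hat u_{il}).$$

So by Lemma 4.1, some sample of bounded size satisfies $\sum_{i,l}w_iV_l\,d(u_{il},\hat u_{il})\lesssim\delta J_0$. For this sample, (2.7) and the optimality of means give, for every $R$,

$$J(\boldsymbol u;R)\le(1+\varepsilon)J(\hat{\boldsymbol u};R)+C_\varepsilon\delta J_0.$$

The same holds with $\boldsymbol u$ and $\hat{\boldsymbol u}$ exchanged.

Take $\delta=\varepsilon/C_\varepsilon$. Enumerate all samples of bounded size and all guesses of the $V_l$ within a factor $1+\varepsilon$. For each, add to the list the output of Theorem 4.3 on $\hat{\boldsymbol u}$. The list does not depend on $\mathcal C$, and the correct guess yields a partition of total cost at most $(1+O(\varepsilon))J(\mathcal C)$. □

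## 5 Hardness of Bregman Co-clustering

### 5.1 Background and Construction.

A Label Cover instance is a bipartite graph with nonempty edge set $\mathcal E$, an alphabet, and a binary relation on each edge. A labeling of the vertices satisfies an edge if its two labels belong to the relation. We use the following consequence of the PCP and parallel repetition theorems [12, 20]:

> For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most $\delta|\mathcal E|$ edges, even when the degree and the alphabet size are bounded by constants depending on $\delta$.

Our reduction places one entry $a$ for each edge. A satisfied edge lands in a block represented by $e_p$ and costs at most $h(p)$. A violated edge lands among many entries $b$ and costs almost $h(p^2)$.

**Sorts.** Color the right vertices with a bounded number of colors, so that the neighbors of each left vertex receive distinct colors. The *sort* of a right vertex is its color $\chi$. The sort of a left vertex is the partial map $\sigma$ that sends the color of each neighbor to the relation on that edge. The number of sorts is bounded.

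**Pattern.** Fix rationals $a\ne b$ and $p$, and put $e=e_p$. The pattern matrix $\Pi$ has the following rows and columns, which we call *types*.

- There is a *label row* $(\sigma,\alpha)$ for each left sort and symbol, and a *label column* $(\chi,\beta)$ for each right sort and symbol. Their common entry is $e$ if $\sigma(\chi)$ is defined and contains $(\alpha,\beta)$. Otherwise it is $b$.
- There is a *marker column* for each left sort. It equals $a$ on the label rows of that sort and $b$ elsewhere. Symmetrically, there is a *marker row* for each right sort.

Keep one representative of each set of identical rows or columns. This only removes labels that are interchangeable with another label of the same sort. Let $k_1\times k_2$ be the resulting size, so $k_1,k_2\le K$ for a constant $K=K(\delta)$. Any two rows of $\Pi$ differ at a position where one of them equals $b$, and the same holds for columns.

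**Matrix.** Fix a rational $\theta\in(0,1/2]$, and put

$$q=p^{2-\theta},\qquad n=\lceil p^{-1+\theta/4}\rceil.$$

Repeat each label type $n$ times and each marker type $n^2$ times. Add one row for each left vertex and one column for each right vertex. On the markers, a vertex has the same entries as the labels of its sort. The entry of two adjacent vertices is $a$. All other new entries are $b$.

Let $N$ be the total number of vertices and edges. If $p\le N^{-c_0}$ for a large constant $c_0=c_0(K,\theta)$, then

$$N(Kn+N)\le\frac{1-p}{p},\qquad \frac{n^2q}{K^2}\ge N(N+1).\tag{5.1}$$

The matrix has $p^{-O(1)}$ entries. We ask for $k_1$ row clusters and $k_2$ column clusters.

### 5.2 Analysis.

**Lemma 5.1** (Completeness)**.** *If the instance is satisfiable, then $J_{\rm OPT}\le|\mathcal E|\,h(p)$.*

*Proof.* Cluster by type, put each vertex with its label, and use $\Pi$ for the block representatives. Only two kinds of entries differ from their representatives. The $|\mathcal E|$ edge entries equal $a$ and are represented by $e$. At most $N(Kn+N)$ further entries equal $b$ and are represented by $e$. By (5.1) and (2.2), the cost is at most

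$$|\mathcal E|B(a,e)+\frac{1-p}pB(b,e)\le|\mathcal E|h(p).\qquad\square$$

**Lemma 5.2** (Soundness)**.** *Suppose that $h(q)\ge(1+1/N)h(p)$, and let $\lambda\le1$. From a co-clustering of cost less than $\lambda|\mathcal E|h(q)$, one can efficiently find a labeling that violates fewer than $\lambda|\mathcal E|$ edges.*

*Proof.* Expanding the definitions gives $G_{e,b}(q/p)=q\,(h(q)-h(p))$. By (2.3),

$$2d(a,b)\ge2d(e,b)\ge\frac{q\,h(q)}{N+1}.$$

Suppose a block contains at least $n^2/K^2$ entries $b$, and also at least $n^2/K^2$ copies of one of $a,e$. Keeping equally many entries of the two values shows that it costs at least $2d(e,b)\,n^2/K^2\ge Nh(q)$. This exceeds the assumed cost, so no such block exists.

Give each type a *home*: a cluster containing at least a fraction $1/K$ of its copies. If two row types had the same home, a column type on which they differ, with one value equal to $b$, would produce a forbidden block. The same holds for columns. Since there are no more clusters than types, the homes are bijections between types and clusters.

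Consider a left vertex of sort $\sigma$, and the home of the marker column of $\sigma$. The vertex contributes at least $n^2/K$ entries $a$ to the corresponding block. Unless its own cluster is the home of a label of sort $\sigma$, that block also contains at least $n^2/K$ entries $b$, which is forbidden. Thus every left vertex receives a label of its own sort. By symmetry, so does every right vertex.

The entry of a violated edge lies in a block whose pattern value is $b$. That block contains at least $n^2/K^2\ge|\mathcal E|/q$ entries $b$. Suppose it contains $r$ violated edges. Keep only these $r$ entries and the entries $b$. The density of $a$ is then at most $q$, so the block costs at least $r\,h(q)$. Summing over blocks proves the lemma. □

*Proof.* (Theorem 1.2.) The three cases are exhaustive by Lemma 2.2. The algorithms are given by Theorem 4.5 and Corollary 4.4. For hardness it suffices to treat matrices, since dimensions of length one can be appended.

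Suppose that $1\le\rho<(1-\delta)\rho'$, and that we can efficiently find $a,b$ and $p\in[N^{-O(1)},N^{-c_0}]$ with

$$h(p^{2-\theta})\ge\rho'h(p).\tag{5.2}$$

On a satisfiable instance, a $\rho$-approximation returns cost at most $\rho|\mathcal E|h(p)<(1-\delta)|\mathcal E|h(q)$. For large $N$, Lemma 5.2 then produces a labeling that satisfies more than $\delta|\mathcal E|$ edges. Checking this labeling decides the Label Cover problem. It remains to arrange (5.2).

If $\tau_f<\infty$, choose $\rho<\rho'<\rho''<\tau_f$, and then a small $\delta$. Explicitness supplies $h(p^2)\ge\rho''h(p)$. Take $\theta$ from Lemma 2.1(d) with $1+\varepsilon=\rho''/\rho'$, and decrease it to a rational at most $1/2$. Since $q^{1+\theta}\le p^2$, we have $h(p^2)\le(1+\varepsilon)h(q)$. This gives (5.2).

If $\tau_f=\infty$, take $\delta=\theta=1/2$, so that $K$ is an absolute constant, and let $\rho'=3\rho$. Explicitness supplies $h(p^2)\ge(\rho')^2h(p)$. Choose a rational $p'\in[p^{3/2},p^{4/3}]$. Either $h(p')\ge\rho'h(p)$ or $h(p^2)\ge\rho'h(p')$. As $h$ is nonincreasing, (5.2) holds for $p$ in the first case and for $p'$ in the second. The reduction tries both. □

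## 6 Implications of the Trichotomy

### 6.1 Information Theoretic Co-clustering.

The divergences generated by $x\ln x$ on $[0,\infty)$ and by $x\ln x+(1-x)\ln(1-x)$ on $[0,1]$ are jointly convex. By Remark 3.2, their index is at most 2. For both, $h_{1,0}(p)\sim\ln(1/p)$. So the index equals 2 and both functions are explicit.

**Corollary 6.1.** *Block-average co-clustering under the KL or the logistic divergence has a polynomial time $(2+\varepsilon)$-approximation for every fixed $K$. For every $\varepsilon>0$, ratio $2-\varepsilon$ is NP-hard for some constant $K$.*

Ordinary clustering with these divergences has a PTAS for fixed $K$ by Theorem 4.3. The factor 2 is thus caused by the interaction between rows and columns.

The upper bound also covers the objective of Dhillon, Mallela and Modha [11]. Given a joint distribution $P$ of $(X,Y)$, use its marginals as weights and $P(x,y)/(P(x)P(y))$ as entries. For $f=x\ln x$, the cost is the loss of mutual information $I(X;Y)-I(\hat X;\hat Y)$. For fixed $K$, Corollary 4.4 approximates it within $2+\varepsilon$ for every $P$, including distributions with zeros.

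### 6.2 Other Standard Divergences.

For $f=|x|^\beta$ with $\beta>1$, the ratio $B(a,b)/B(b,a)$ is scale invariant and extends to a continuous positive function on the unit circle. So $\tau_f=1$ by Lemma 2.2.

The following estimates are direct substitutions, valid uniformly for $q\in[p^2,p]$ as $p\to0$.

| $f$ | $(a,b)$ | $G_{a,b}(q)$ |
|---|---|---|
| $-\ln x$ (Itakura–Saito) | $(p^{-3},1)$ | $\Theta(\ln(1/p))$ |
| $x\ln x-(1+x)\ln(1+x)$ (geometric) | $(p^{-3},1)$ | $\Theta(\ln(1/p))$ |
| $1/x$ (inverse Gaussian) | $(p^{-3},1)$ | $\Theta(1)$ |
| $e^x$ | $(-p^{-3},0)$ | $\Theta(1)$ |
| $-x^\beta$, $0<\beta<1$ | $(1,0)$ | $\Theta(q^\beta)$ |

In each row, $h(p^{3/2})\ge p^{-c}h(p)$ for some $c>0$ and all small $p$. Thus $f$ is explicit and has infinite index. Applying Lemmas 5.1 and 5.2 with $\delta=\theta=1/2$ gives more.

**Corollary 6.2.** *For each of these five divergences there is $c'>0$ such that co-clustering a matrix with $M$ entries is NP-hard to approximate within $M^{c'}$, even with a constant number of clusters.*

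### 6.3 Many Clusters.

A finite index also gives efficient algorithms when the numbers of clusters are unrestricted.

**Corollary 6.3.** *Let $\tau_f<\infty$, let all weights be 1, and put $n=\max_jn_j$. For arbitrary $k_1,\dots,k_m$, ratio $O(m^{O(1)}\log^{2\kappa}(4n))$ is achievable in polynomial time. If $\tau_f=1$, the logarithmic factor is unnecessary.*

*Proof.* Let $Z$ be uniform on a list of at most $n$ values, and put $L=\log^\kappa(4n)$. We first show that, for every $y\in D$,

$$H(Z)\lesssim L^2\,E\,d(Z,y).\tag{6.1}$$

By reflection, assume $\gamma=E(Z-y)_+\ge E(y-Z)_+$. We may assume $\gamma>0$, and we have $|Z-y|\le n\gamma$. Put $b=y+\gamma$ and $c=y+\gamma/2$. Lemma 2.1 gives

$$B(z,c)\lesssim L\,d(z,y)\quad(z>c),\qquad B(z,c)\lesssim L\,d(z,b)\lesssim L\big(d(z,y)+d(y,b)\big)\quad(z<c)$$

for every value $z$ of $Z$. The function $\psi(z)=B(z,c)\mathbf 1_{z>c}$ is convex, and $b=E\max(Z,y)$. So

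$$d(y,b)\lesssim\psi(b)\le E\psi(Z)\lesssim L\,Ed(Z,y).$$

Since $H(Z)\le EB(Z,c)$, this proves (6.1). If $\tau_f=1$, Lemma 2.2 gives (6.1) without the factor $L^2$.

Conversely, $Ed(Z,Z')\lesssim H(Z)$ for an independent copy $Z'$. Hence the best $d$-clustering of the slices, with centers among the slices, costs at most a constant times the Bregman optimum.

It remains to approximate that $d$-clustering. Because $d$ obeys a relaxed triangle inequality, there is a constant $s\geq1$ such that $d^{1/s}$ is within a constant factor of its shortest-path metric [18]. In any finite metric, local search approximates the least $\ell_s$-norm of the distances to $k$ centers within $O(s)$ [14]. This gives a constant ratio for $d$, and hence ratio $O(L^2)$ for $B$ in each dimension. Theorem 1.1 completes the proof. □
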